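\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tc}{\mathrm{tc}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\cost}{\mathrm{cost}}
\title{NP-Hardness of Contraction Ordering on Order-Three\\ Tree Tensor Networks with Free Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contraction sequence for a tensor network can be chosen to minimize the total operation number (OMS) or the cost of the largest step (CMS). The known proof that OMS is NP-hard on trees needs a tensor of unbounded order, and it fails if outer products are forbidden or if several tensors may be contracted at once. We prove that OMS is NP-complete under each of these rules, on trees in which every tensor has order three, every free index has dimension two and the bond dimensions are polynomially bounded. With polynomially bounded free dimensions, we also rule out a fully polynomial approximation scheme on trees of order at most three, unless P${}={}$NP. We give two sharp bounds for connected networks with all dimensions at least two. Contracting several tensors at once, at a cost equal to the product of the dimensions involved, saves at most a factor $7/4$. On $n$ tensors, one sequence is within a factor $\alpha$ for CMS and $\beta$ for OMS whenever $\alpha\beta\ge n-1$, and this trade-off is tight at every integer $\alpha\le n-1$.
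\end{abstract}

\section{Introduction}

Tree tensor networks are a standard format for quantum states and high-dimensional data. Recovering the full tensor from such a network requires a sequence of contractions, and the cost depends heavily on the sequence. On a chain of matrices the cheapest sequence is found by a textbook dynamic program. On general networks, finding it is NP-hard \cite{lam}.

Xu, Zhang, Liang, Deng, Xie and Li \cite{source} compared two objectives, the total operation number (OMS) and the cost of the largest step (CMS). They proved that CMS is NP-hard in general and that OMS is NP-hard on trees, where CMS is polynomial \cite{xu2019}. On this basis they suggested solving CMS in place of OMS. Their hard tree is a star with exponentially large dimensions whose leaves are vectors. Its difficulty lies in ordering the outer products of these vectors, much as for Cartesian products in databases \cite{scheufele}. If outer products are forbidden, the star is solved by sorting. If many tensors may be contracted at once, it is solved in one step. On the positive side, Stoian, Milbradt and Mendl \cite{stoian} found optimal \emph{linear} sequences without outer products on trees in polynomial time, and left general sequences open.

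Three questions follow. How much is gained by contracting several tensors at once, a possibility raised in the first open problem of \cite{source}? How much is lost by solving CMS in place of OMS? Most importantly, is OMS hard on the trees that are used in practice, which have order three and no vectors?

We answer all three. Firstly, the gain is at most a factor $7/4$, which is attained, and there is no gain on trees whose leaves all carry free indices (Theorems 1 and 2). Secondly, the loss can approach $n-1$ on a tree with $n$ tensors, and on general networks the two objectives trade off along the curve $\alpha\beta=n-1$ (Theorems 3 and 4). Thirdly, and this is our main result, OMS is strongly NP-hard on trees of order at most three, with or without outer products and simultaneous contractions. It has no fully polynomial approximation scheme there unless P${}={}$NP (Theorem 7), and the exact problem stays NP-complete when every free index has dimension two (Theorem 8). This answers the question of \cite{stoian} for trees with free indices. We make no hardness claim for trees that contract to a scalar.

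Several ingredients come from earlier work. Pfeifer, Haegeman and Verstraete \cite{pfeifer} used local exchanges to restrict when outer products help, and the part of Theorem 2 about outer products is close to their analysis. For the largest step, pairwise contractions of adjacent tensors are known to suffice \cite{austrin}. The factor $n$ between the two objectives appears in \cite{ogorman,source}; our contribution there is the matching examples. Our reduction borrows two ideas from scheduling: adjacent interchanges \cite{smith,ibaraki}, and writing the weighted completion time as a convex quadratic form \cite{skutella}. A related scheduling problem with adjustable job lengths is shown NP-hard in \cite{hoogeveen}.

\section{Definitions and Terminologies}

\textbf{Tensor Network}: a set of $n\ge2$ tensors in which each index lies on one tensor (a \emph{free index}) or on two (a \emph{bond}). The bonds are the edges of a graph. Throughout the paper this graph is connected, and every index $e$ has an integer dimension $\dim(e)\ge2$. The \emph{order} of a tensor is its number of indices.

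\textbf{Group and Size}: a group is a set $R$ of tensors that have been contracted into one. Its indices are those lying on exactly one member of $R$, and $\size(R)$ is the product of their dimensions.

\textbf{Step and Sequence}: a step merges two or more groups. Its cost is the product of the dimensions of all indices of these groups, each index counted once. A sequence $Q$ starts from single tensors and ends with one group. Its \emph{operation number} $OPN(Q)$ is the sum of its step costs, and its \emph{time complexity} $TC(Q)$ is the largest step cost.

\textbf{Contraction Models}: a \emph{multiway} sequence may use any steps. A \emph{pairwise} sequence merges two groups at a time. An \emph{edge} sequence only merges two groups that share a bond, so it has no outer products. The minimum operation numbers satisfy
$$\opt_{\rm multi}\le\opt_{\rm pair}\le\opt_{\rm edge}.$$

\textbf{Note}: one could instead charge a step on $r$ groups $r-1$ times the product above. Then pairwise steps suffice (cf.\ \cite{pfeifer}), and the optimum is $\opt_{\rm pair}$.

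\textbf{OMS} and \textbf{CMS} \cite{source}: the problems of minimizing $OPN$ and $TC$. Unless a model is named, sequences are pairwise, and the optimal values are written $\opt$ and $\tc$.

\textbf{Open Tree}: a network whose graph is a tree and in which every leaf has a free index.

\textbf{Qubit Tree}: a tree network in which every tensor has order exactly three, every free index has dimension two, and each dimension of each tensor is at most the product of the other two. The last condition excludes bonds that are larger than the shape of a tensor can use (cf.\ \cite{jovcheva}). Every qubit tree is open.

\section{Comparison of Contraction Models}

In this section we bound the distance between the three models. All proofs are in the appendix.

\textbf{Theorem 1}: Let $D\ge2$ be an integer. If all dimensions are at least $D$, then
$$\opt_{\rm pair}\le\Big(1+\frac1D+\frac1{D^2}\Big)\opt_{\rm multi},\qquad \opt_{\rm edge}\le\frac{D}{D-1}\,\opt_{\rm multi}.$$
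Neither constant can be lowered, for any $D$.

For $D=2$ the constants are $7/4$ and $2$. The proof shows that only two special kinds of step can cause a gap, and neither occurs on an open tree.

\textbf{Theorem 2}: On every open tree, $\opt_{\rm multi}=\opt_{\rm pair}=\opt_{\rm edge}$.

A hardness proof for edge sequences on open trees therefore applies to all three models.

\section{Why CMS Cannot Replace OMS}

A three-tensor example in \cite{source} shows that the two problems can have different solutions. In this section we determine how far apart they can be. The first theorem is the elementary guarantee, and the second shows that it is sharp.

\textbf{Theorem 3}: If $\alpha,\beta\ge1$ and $\alpha\beta\ge n-1$, then every network of $n$ tensors has a sequence $Q$ with $TC(Q)\le\alpha\cdot\tc$ and $OPN(Q)\le\beta\cdot\opt$.

\textbf{Theorem 4}: (1) For all $n\ge3$ and $\beta<n-1$, there is an open tree of $n$ tensors on which every CMS-optimal sequence $Q$ has $OPN(Q)>\beta\cdot\opt$. (2) For all $n\ge4$, all integers $\alpha\ge2$ and all $\beta<(n-1)/\alpha$, there is a network of $n$ tensors on which every sequence $Q$ with $TC(Q)<\alpha\cdot\tc$ has $OPN(Q)>\beta\cdot\opt$.

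Taking $\alpha=n-2$ and $\alpha=\lfloor\sqrt{n-1}\rfloor$ in part (2), and using Theorem 3, gives the following.

\textbf{Corollary 1}: For each $n\ge4$ there is a network on which every OMS-optimal sequence has time complexity at least $(n-2)\,\tc$. The best ratio that can always be achieved for both objectives at once is $(1+o(1))\sqrt n$.

\section{Proof of NP-Hardness}

In this section we introduce an assignment problem, encode it in a comb-shaped tree, and derive the two hardness results.

\textbf{Definition (Two-Level Assignment)}: There are $k$ items. Item $i$ has a positive even weight $s_i$ and two positive integer levels $\ell_i<h_i$, where $\ell_i$ divides $h_i$. Each level $y\in\{1,\dots,Y\}$, where $Y=\max_ih_i$, has an even demand $d(y)\ge0$. An \emph{assignment} picks $y_i\in\{\ell_i,h_i\}$ for each $i$. The instance is \emph{solvable} if some assignment has $\sum_{i:\,y_i=y}s_i=d(y)$ for all $y$.

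\textbf{Theorem 5}: Two-Level Assignment is NP-complete, even when all numbers are bounded by a fixed polynomial in $k$.

From now on we use only such instances. For $1\le t\le Y$ put $T_t=\sum_{y\ge t}d(y)$. For $y\in\{\ell_i,h_i\}$ define the integers
$$a_i(y)=s_i(1+y),\qquad b_i(y)=s_i\sum_{t=1}^{y}T_t-\frac{s_i^2y}{2},\qquad c_i(y)=s_i\,y\,a_i(y)-b_i(y).$$
Let $S=\sum_is_i$, and let $B$ be the maximum of $10$, $S$ and all $a_i(y)$, $|b_i(y)|$, $|c_i(y)|$. Let $N$ be the least power of two with $N\ge8B^5$. Put $\varepsilon=1/N$, $W=N^3$ and
$$F_i(y)=N^2s_iy,\qquad \rho_i(y)=1-\varepsilon a_i(y)+\varepsilon^2c_i(y),\qquad w_i(y)=F_i(y)\rho_i(y).$$
Each $w_i(y)$ is an integer, and $N$ is polynomial in $k$.

\textbf{Definition (Comb)}: The \emph{spine} is a path $z_0,z_1,\dots,z_{k+1}$ whose bonds have dimension $W$. Each of $z_0$ and $z_{k+1}$ has a free index of dimension $N^{10}$. Item $i$ adds a \emph{tooth} of two tensors $v_i,u_i$, with these bond dimensions:
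$$z_i\ \overset{w_i(h_i)}{\rule[0.5ex]{4em}{0.4pt}}\ v_i\ \overset{w_i(\ell_i)}{\rule[0.5ex]{4em}{0.4pt}}\ u_i.$$
The tensor $u_i$ has a free index of dimension $F_i(\ell_i)$, and $v_i$ has one of dimension $h_i/\ell_i$. We say that the bonds $z_iv_i$ and $v_iu_i$ have levels $h_i$ and $\ell_i$. The free dimensions beyond the bond of level $y$ multiply to $F_i(y)$, so the output has size $X=N^{20}\prod_iF_i(h_i)$.

\textbf{Definition (Peeling)}: A peeling is a list $\pi=(e_1,\dots,e_r)$, possibly empty, of distinct non-spine bonds, in which no bond comes after a bond that separates it from the spine. Let $X_j$ be the size of the subtree that contains the spine after $e_1,\dots,e_j$ are cut. We set
$$\cost(\pi)=\sum_{j=1}^r\dim(e_j)X_{j-1}+WX_r.$$

Read an edge sequence backwards. Each step then cuts one bond $e$ of a subtree $R$, at cost $\dim(e)\,\size(R)$. Follow the subtree containing the spine until a spine bond is cut. The earlier cuts of this subtree form a peeling $\pi$, and together with the spine cut they cost exactly $\cost(\pi)$. By Theorem 2,
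\begin{equation}\label{peel}
\opt\ge\min_\pi\cost(\pi).
\end{equation}
This holds for any open tree with a designated path of bonds of dimension $W$ as its spine.

The dimensions of the comb are tuned to two orders in $\varepsilon$. To first order, cutting either bond of a tooth gives the same saving, while cutting both or neither is worse. A good peeling therefore picks an assignment. To second order the savings interfere, because each cut shrinks the tensor on which later cuts act. The terms $b_i(y)$ complete this interference to a sum of squares, which vanishes exactly when all demands are met. Define the integers
$$\kappa=\sum_{i<j}s_is_j-\frac12\sum_{t=1}^YT_t^2,\qquad \Delta=NX,\qquad \Theta=(N^2-NS+\kappa)\,\Delta.$$

\textbf{Theorem 6}: If the instance is solvable, the comb has $\opt\le\Theta+\Delta/2$. Otherwise every peeling of the comb costs at least $\Theta+7\Delta/4$.

The relative gap between the two cases is inverse polynomial, although the costs themselves are exponential. This gives hardness of approximation.

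\textbf{Theorem 7}: Fix $\delta>0$ and any of the three models. It is NP-hard to approximate OMS within a factor $1+n^{-\delta}$ on open trees of $n$ tensors with orders at most three and dimensions at most $n^\delta$. In particular, OMS on open trees of order at most three is strongly NP-hard, and has no fully polynomial approximation scheme unless P${}={}$NP.

The bound on the order is the best possible, since an open tree of order at most two is a matrix chain. For the exact problem we can also make the free dimensions as small as possible.

\textbf{Theorem 8}: In each of the three models, deciding whether a qubit tree has a sequence with operation number at most a given integer is NP-complete, even when the bond dimensions are bounded by a polynomial in the number of tensors.

The input tensors in Theorems 7 and 8 have polynomially many entries, so both results hold when the tensors are written out in full. The output tensor is exponentially large.

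\section{Conclusion and Open Problems}

The hardness of OMS on trees does not depend on outer products, on the restriction to pairwise steps, or on large input tensors. Changing the contraction model moves the optimum by at most a factor two. Changing the objective to CMS can cost a factor close to $n-1$, even on a tree.

Two questions remain. Theorem 7 leaves room for an approximation scheme whose running time is polynomial for each fixed accuracy, and we do not know whether trees admit one. Also, our reduction needs many distinct bond dimensions, so it does not decide the complexity of OMS on trees whose dimensions are all bounded by a constant.

\newpage
\section*{Appendix}

\textbf{I Proof of Theorem 1}:

A \emph{star step} merges a central group with $j\ge2$ other groups, all of whose indices are shared with the central one. A \emph{triangle step} merges three mutually adjacent groups that have no indices besides the bonds among them.

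\textbf{Lemma 1}: Some optimal multiway sequence has only connected groups, and uses only edge steps, star steps and triangle steps.

\textit{Proof}: Let $Q$ be optimal. We simulate it by a sequence whose groups, at each moment, are the connected components of the groups of $Q$. When $Q$ forms a group $R$ at cost $M$, we form each component of $R$ that is not yet a group, in one step. These steps involve disjoint nonempty subsets of the indices of the original step. Their costs are therefore at least $2$ and have product at most $M$, so their sum is at most $M$. The network is connected, so the simulation ends with one group. All its groups are connected.

Now consider a step of cost $M$ on three or more groups. Suppose that two of them, $A$ and $A'$, share a bond $e$, and that some index $f$ of the step lies on neither. Merge $A$ with $A'$ first, and then merge the result with the other groups. The first step avoids $f$ and the second avoids $e$, so each costs at most $M/2$. Groups stay connected. Repeat while possible; this stops because a sequence has at most $n-1$ steps.

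In a remaining step on three or more groups, every index lies on $A$ or $A'$ for every adjacent pair $A,A'$. The adjacency graph of the groups is thus connected and has no two disjoint edges, so it is a star or a triangle. In a star, an index on one leaf must also lie on the center or on a second leaf, and leaves are not adjacent. In a triangle, an index on one group must also lie on another. So the step is a star step or a triangle step. $\blacksquare$

\textit{Proof of the theorem}: Take the sequence of Lemma 1 and replace each star or triangle step, of cost $M$, as follows. A triangle step becomes two edge steps of total cost at most $M+M/D$. In a star step, absorbing a leaf into the center removes an index and adds none. Absorbing the $j$ leaves one at a time therefore costs at most $M(1+D^{-1}+\dots+D^{-(j-1)})$. This proves the bound on $\opt_{\rm edge}$, and it suffices for $\opt_{\rm pair}$ when $j\le3$.

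If $j\ge4$, first take the outer product of two leaves, at cost at most $M/D^{j-2}\le M/D^2$. Absorb it at cost $M$. Then absorb the other leaves one at a time, at total cost at most $M(D^{-2}+D^{-3}+\cdots)\le M/D$. This proves the bound on $\opt_{\rm pair}$.

For sharpness, join a tensor of order $j$ to $j$ vectors by bonds of dimension $D$. One multiway step costs $D^j$, while every edge sequence costs $D^j+\dots+D$. The ratio tends to $D/(D-1)$ as $j$ grows. Now let $j=3$ and take any pairwise sequence. If its first step involves the center, the first two steps cost $D^3$ and $D^2$. Otherwise they cost $D^2$ and $D^3$. The last step costs at least $D$, so $\opt_{\rm pair}\ge D^3+D^2+D$. $\blacksquare$

\textbf{II Proof of Theorem 2}:

\textit{Proof}: Take the sequence of Lemma 1. In a tree, two disjoint connected groups share at most one bond, and three cannot be mutually adjacent. So there is no triangle step. In a star step, a non-central group would have exactly one index, its bond to the center. It would then be a whole side of that edge of the tree, and would contain a leaf of the tree. The free index of that leaf would be a second index, a contradiction. Hence all steps are edge steps. $\blacksquare$

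\textbf{III Proof of Theorem 3}:

\textit{Proof}: If $\opt\le\alpha\cdot\tc$, take an OMS-optimal sequence; none of its steps costs more than $\opt$. Otherwise take a CMS-optimal sequence. Its operation number is at most $(n-1)\,\tc<(n-1)\,\opt/\alpha\le\beta\cdot\opt$. $\blacksquare$

\textbf{IV Proof of Theorem 4}:

\textit{Proof of (1)}: Let $m=n-2$ and let $w$ be a large integer. Take a star whose center has no free index. It has $m$ ordinary leaves with bond dimension $w$ and free dimension $w+1$, and one special leaf with bond dimension $w+n$ and free dimension $w^2$. Put $K=w^{m+2}(w+n)$.

Absorbing the special leaf first costs $K$. Each ordinary leaf can then be absorbed at cost at most $w^3(w+1)^m$, which is at most $K$ for large $w$. So $\tc\le K$.

Let $Q$ be CMS-optimal. The step that unites the center and the special leaf involves both indices of that leaf and at least one index of every ordinary leaf. Its cost is at most $K$, so it involves no ordinary free index. Hence it merges just these two tensors. A later step that adds $j$ ordinary leaves to the center costs at least $w^{m+2+j}$, which exceeds $K$ if $j\ge2$. So $Q$ has $n-1$ steps of cost at least $w^{m+3}$ each.

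Absorbing the leaves one at a time with the special leaf last costs at most $(w^2+mw)(w+n)(w+1)^m$. As $w\to\infty$ this is $(1+o(1))w^{m+3}$, which proves (1).

\textit{Proof of (2)}: Let $m=n-1$ and $c=m-2\ge1$. Take a wheel whose rim is a cycle $x_1,\dots,x_m$ with bonds of dimension $\alpha^c$. Each $x_i$ has a bond to the hub and a free index, both of dimension $\alpha^{\mu_i}$. Here $\mu_1=\mu_m=c+1$, and $\mu_i=1$ otherwise, so $\sum_i\mu_i=3c+2$. The hub has a free index of large dimension $\Lambda$. Put $U=\Lambda\alpha^{3c+2}$ and $K=U\alpha^{3c+1}$.

Consider a step that adds a set $G$ of rim tensors to the group of the hub. It divides the rim into three parts: the tensors added earlier, $G$, and the rest. Let $\nu$ be the number of rim bonds between different parts, and let $\mu(G)=\sum_{x_i\in G}\mu_i$. The step costs $U\alpha^{\mu(G)+c\nu}$. We have $\nu\ge2$ if two parts are nonempty, and $\nu\ge3$ if all three are. Adding $x_1,\dots,x_m$ in this order gives the exponent $3c+1$ at every step, so $\tc\le K$.

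Suppose that $TC(Q)<\alpha\cdot\tc$. Then every hub step of $Q$ has $\mu(G)+c\nu\le3c+1$. In particular the rim is not added all at once. The first and last hub steps have $\mu(G)\le c+1$, and all others have $\mu(G)\le1$. So $x_1$ and $x_m$ are added in the first and last hub steps, in some order and each alone, and the other rim tensors are added one at a time. Each of these $m$ steps has exponent at least $3c+1$. Hence $OPN(Q)\ge(n-1)K$.

On the other hand, the rim can be contracted at a cost independent of $\Lambda$ and then added at cost $\alpha K$. So $\opt\le(\alpha+o(1))K$ as $\Lambda\to\infty$, which proves (2). $\blacksquare$

\textbf{V Proof of Theorem 5}:

\textit{Proof}: Membership in NP is clear. We reduce from Exact Cover by 3-Sets, which is NP-complete \cite{garey}: given $3q$ elements and $m$ distinct triples of them, decide whether some of the triples partition the elements. We may assume that each element $p$ lies in $\deg(p)\ge1$ triples, so $q\le m$.

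Name the elements by the first $3q$ primes, and let $y_\sigma$ be the product of the three elements of a triple $\sigma$. For each $\sigma$ create four items: one of weight $2$ with levels $p$ and $y_\sigma$ for each $p\in\sigma$, and one of weight $6$ with levels $1$ and $y_\sigma$. Set
$$d(y_\sigma)=6,\qquad d(p)=2(\deg(p)-1),\qquad d(1)=6q,$$
and let all other demands be zero. There are $k=4m$ items. The $j$-th prime is $O(j^2)$, so all numbers are polynomial in $k$.

Suppose that all demands are met. Level $y_\sigma$ then receives either exactly the three items of $\sigma$ of weight $2$, or exactly its item of weight $6$. Call $\sigma$ selected in the first case. The demand at level $p$ says that exactly one triple containing $p$ is selected. So the selected triples form an exact cover.

Conversely, take an exact cover. For each of its $q$ triples, put the items of weight $2$ at the high level and the item of weight $6$ at the low level. Do the opposite for the other triples. All demands are met. $\blacksquare$

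\textbf{VI Proof of Theorem 6}:

\textit{Proof}: We use $2k\le S\le B$, $2\le s_iy\le B$ and $\varepsilon\le1/(8B^5)$ throughout. Since $|\varepsilon^2c_i(y)|\le\varepsilon$ and $a_i(h_i)-a_i(\ell_i)\ge2$, we have
\begin{equation}\label{rho}
\tfrac12\le1-2\varepsilon B\le\rho_i(h_i)\le\rho_i(\ell_i)\le1.
\end{equation}
In particular $N^2\le w_i(y)\le F_i(y)\le W$.

\textit{Step 1: the gain of a cut.} Fix a peeling $\pi=(e_1,\dots,e_r)$. Tooth $i$ contributes a factor to the size of the subtree containing the spine. This factor is $F_i(h_i)$ while the tooth is uncut, and $F_i(h_i)\rho_i(y)$ when its latest cut has level $y$. So, by (\ref{rho}), the ratios $P_j=X_j/X$ satisfy
\begin{equation}\label{P}
\tfrac12\le1-\varepsilon B^2\le(1-2\varepsilon B)^k\le P_j\le1.
\end{equation}
Define the \emph{gain} of the $j$-th cut as $g_j=1-P_j/P_{j-1}-\dim(e_j)/W$. Then $\dim(e_j)P_{j-1}/W=P_{j-1}-P_j-g_jP_{j-1}$. Summing over $j$ gives
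\begin{equation}\label{tele}
C(\pi):=\frac{\cost(\pi)}{WX}=1-\sum_{j=1}^rg_jP_{j-1}.
\end{equation}
In the same units, $\Delta/(WX)=\varepsilon^2$ and $\Theta/(WX)=\theta:=1-\varepsilon S+\varepsilon^2\kappa$.

The first cut in tooth $i$, if it has level $y$, has gain
\begin{equation}\label{first}
1-\rho_i(y)(1+\varepsilon s_iy)=\varepsilon s_i+\varepsilon^2b_i(y)-\varepsilon^3s_i\,y\,c_i(y)\le\varepsilon s_i+2\varepsilon^2B.
\end{equation}
A second cut in tooth $i$ has level $h_i$ and follows a cut of level $\ell_i$. Dropping the subscript $i$, its gain is $g=1-\rho(h)/\rho(\ell)-\varepsilon sh\rho(h)$. By (\ref{rho}),
\begin{align*}
g\,\rho(\ell)&=\rho(\ell)-\rho(h)-\varepsilon sh\,\rho(h)\rho(\ell)\\
&\le\varepsilon s(h-\ell)+2\varepsilon^2B-\varepsilon sh(1-4\varepsilon B)\\
&\le-\varepsilon s\ell+6\varepsilon^2B^2\le-\varepsilon.
\end{align*}
Since $0<\rho(\ell)\le1$, a second cut has gain at most $-\varepsilon$.

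\textit{Step 2: each tooth should be cut once.} Call $\pi$ \emph{regular} if it cuts exactly one bond of every tooth. Suppose that $\pi$ is not regular. By (\ref{P}) and (\ref{first}), the first cut in tooth $i$ contributes at most $\varepsilon s_i+2\varepsilon^2B$ to the sum in (\ref{tele}), and each second cut contributes at most $-\varepsilon/2$. Either there is a second cut, or some tooth is uncut and its term $\varepsilon s_i\ge2\varepsilon$ is missing. In both cases
\begin{equation}\label{irregular}
C(\pi)\ge1-\varepsilon S-\varepsilon^2B^2+\varepsilon/2\ge\theta+2\varepsilon^2,
\end{equation}
where the last inequality uses $\kappa\le S^2/2\le B^2/2$.

\textit{Step 3: expansion of a regular peeling.} Let $\pi$ be regular. Number the items in the order in which their teeth are cut, and let $y_j$ be the level of the $j$-th cut. Write $a_j,b_j,c_j,\rho_j$ for the values at $y_j$, and put $A_j=\sum_{i<j}a_i$.

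We have $P_{j-1}=\prod_{i<j}(1-x_i)$, where $x_i=1-\rho_i=\varepsilon a_i-\varepsilon^2c_i\in[0,2\varepsilon B]$. This product differs from $1-\sum_{i<j}x_i$ by at most $\frac12(\sum_ix_i)^2\le\frac12\varepsilon^2B^4$. Also $\sum_{i<j}x_i$ differs from $\varepsilon A_j$ by at most $k\varepsilon^2B$. Hence
$$|P_{j-1}-(1-\varepsilon A_j)|\le\varepsilon^2B^4.$$
With (\ref{P}) and the equality in (\ref{first}), this gives
$$\big|g_jP_{j-1}-(\varepsilon s_j-\varepsilon^2s_jA_j+\varepsilon^2b_j)\big|\le\varepsilon^3(s_jB^4+B^3+B^2).$$
These errors sum to at most $2\varepsilon^3B^5\le\varepsilon^2/4$. Therefore
\begin{equation}\label{expand}
\Big|C(\pi)-1+\varepsilon S-\varepsilon^2\Big(\sum_{i<j}s_is_j(1+y_i)-\sum_jb_j\Big)\Big|\le\frac{\varepsilon^2}{4}.
\end{equation}

\textit{Step 4: completing the square.} Define
$$\Phi=\sum_{t=1}^Y\Big(\sum_{i:\,y_i\ge t}s_i-T_t\Big)^2,\qquad I=\sum_{i<j}s_is_j\big(y_i-\min\{y_i,y_j\}\big).$$
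Taking differences in $t$ shows that $\Phi=0$ exactly when the assignment meets all demands. Otherwise $\Phi\ge4$, because all weights and demands are even. Also $I\ge0$, with equality when $y_1\le\dots\le y_k$. Expanding the squares gives
\begin{align*}
\Phi&=\sum_is_i^2y_i+2\sum_{i<j}s_is_j\min\{y_i,y_j\}-2\sum_is_i\sum_{t=1}^{y_i}T_t+\sum_tT_t^2\\
&=2\sum_{i<j}s_is_j\min\{y_i,y_j\}-2\sum_ib_i+\sum_tT_t^2.
\end{align*}
So the inner bracket in (\ref{expand}) equals $\kappa+\Phi/2+I$, and
\begin{equation}\label{square}
\big|C(\pi)-\theta-\varepsilon^2(\Phi/2+I)\big|\le\varepsilon^2/4.
\end{equation}
If the instance is not solvable, (\ref{irregular}) and (\ref{square}) give $C(\pi)\ge\theta+7\varepsilon^2/4$ for every peeling. This is the second claim.

\textit{Step 5: the solvable case.} Take an assignment that meets the demands, and cut the corresponding bonds in nondecreasing order of level. Then cut $z_0z_1$. By (\ref{square}), these cuts cost at most $\Theta+\Delta/4$. Cut the remaining $2k$ bonds in any order. Read backwards, all the cuts form an edge sequence.

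Each of the last $2k$ cuts acts on a subtree $R$ that has at least two tensors and avoids $z_0$. If $R$ meets the spine, its indices include at most two spine bonds, and tooth $i$ contributes at most $F_i(h_i)$ to its size. Otherwise $R=\{u_i,v_i\}$ for some $i$, and its size is at most $WF_i(h_i)$. In both cases $\size(R)\le W^2X/N^{10}$. Every bond has dimension at most $W$, so these cuts cost at most $2kW^3X/N^{10}\le X\le\Delta/4$ in total. Hence $\opt\le\Theta+\Delta/2$. $\blacksquare$

\textbf{VII Proof of Theorem 7}:

\textit{Proof}: Let $\lambda=\lceil10/\delta\rceil$. Instances of Two-Level Assignment with a bounded number of items can be solved directly, so assume that $2k\ge\lambda+12$. Build the comb, and subdivide the bond $z_0z_1$ by $N^\lambda$ matrices of shape $W\times W$. This takes polynomial time. The result is an open tree with orders at most three and $n\ge N^\lambda$ tensors. Its dimensions are at most $N^{10}\le n^\delta$, and $n^{-\delta}\le N^{-2}$. By Theorem 2 the choice of model does not affect the optimum.

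Count the new matrices as part of the spine. Then peelings and their costs are unchanged. If the instance is not solvable, (\ref{peel}) and Theorem 6 give $\opt\ge\Theta+7\Delta/4$.

If it is solvable, first absorb the matrices into $z_1$ one at a time, which restores the comb. This costs at most $N^\lambda W^4\le N^{2k}\le X\le\Delta/4$. So $\opt\le\Theta+3\Delta/4$.

Finally, $\kappa+1\le S^2\le NS$, so $\Theta+3\Delta/4<N^2\Delta$. In the solvable case it follows that $(1+n^{-\delta})\,\opt<\Theta+7\Delta/4$. An approximation within the factor $1+n^{-\delta}$ therefore distinguishes the two cases. $\blacksquare$

\textbf{VIII Proof of Theorem 8}:

\textit{Proof}: The problem is in NP, since the cost of a sequence can be computed in polynomial time. For hardness we turn the comb into a qubit tree. By Theorem 2 the model again does not matter.

\textit{Construction.} To \emph{expand} a free index of dimension $2^t$, do nothing if $t=1$. Otherwise make it a bond to a new tensor with two further indices, of dimensions $2^{\lceil t/2\rceil}$ and $2^{\lfloor t/2\rfloor}$, and expand both. Call the bonds made in this way \emph{full}. Every bond beyond a full bond is full, and the dimension of a full bond equals the product of the free dimensions beyond it. Modify the comb as follows.
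\begin{enumerate}
\item At $z_0$ and $z_{k+1}$, replace the free index by two indices of dimension $N^5$, and expand both.
\item At $u_i$, replace the free index by two indices of dimensions $N^2$ and $s_i\ell_i$. Expand the first, and call the second \emph{light}. Call the free index of $v_i$ light as well.
\item Make each light index a bond to a new tensor with two further indices of dimension $N$, and expand both.
\end{enumerate}
Now all tensors have order three, all free dimensions are two, and all bond dimensions are at most $N^5$. There are at least $k$ tensors, so this bound is polynomial in their number.

We check the last condition on a qubit tree, using (\ref{rho}). At $u_i$ the largest dimension is $w_i(\ell_i)$, and it is at most $N^2\cdot s_i\ell_i$. At $v_i$ the largest is $w_i(h_i)$, since $w_i(h_i)\ge F_i(h_i)/2\ge F_i(\ell_i)$, and it is at most $w_i(\ell_i)\cdot h_i/\ell_i$. At the other tensors the condition is immediate.

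Let $f_1\le\dots\le f_{2k}$ be the dimensions of the light bonds. They lie between $2$ and $B$. Cutting a light bond of dimension $f$ multiplies the size of the subtree containing the spine by $f/N^2$. When all light bonds and no others are cut, this size is $X$. Cutting them in sorted order thus costs
$$\Gamma=\sum_{j=1}^{2k}f_j\,X\prod_{i\ge j}\frac{N^2}{f_i},$$
an integer computable in polynomial time. No other order is cheaper. Indeed, consecutive cuts of dimensions $f$ and $f'$, starting from size $Z$, cost $Z(f+ff'/N^2)$, so the smaller should come first. We show that the instance is solvable if and only if $\opt\le\Gamma+\Theta+\Delta$.

\textit{The solvable case.} First contract all full bonds, working outwards from each tensor at which an expansion began. Such a tensor has size at most $N^{13}$, and its group keeps the same size during this process. So each step costs at most $N^{18}$. There are at most $(6k+20)\log_2N\le N$ full bonds, and the total cost is at most $N^{19}\le\Delta/4$.

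What remains is the comb with one extra tensor on each light bond. Contract the comb as in Theorem 6, treating the light bonds as free indices. Then absorb the extra tensors in the order $f_{2k},\dots,f_1$, at cost $\Gamma$. This gives $\opt\le\Gamma+\Theta+3\Delta/4$.

\textit{The unsolvable case.} Let $\pi$ be a cheapest peeling of the qubit tree. For a light dimension $f$ and a tooth or spine dimension $w$, we have $f\le B$ and $w\ge N^2$, so
\begin{equation}\label{light}
f+wf/N^2<w.
\end{equation}
We establish three properties of $\pi$.

(i) It contains no full bond. Deleting all full bonds from the list removes their terms from the cost and changes none of the sizes in the other terms.

(ii) It contains every light bond. Suppose that one, of dimension $f$, is missing. Insert it just before the first entry that separates it from the spine, or at the end if there is no such entry. The result is a peeling. Let $wZ$ be the term of the cost that belongs to that entry, or the final term in the second case, where $Z$ is the current size. This term is replaced by $(f+wf/N^2)Z$, and no other term changes. By (\ref{light}) the cost drops, a contradiction.

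(iii) No tooth bond is directly followed by a light bond. In such a pair, neither bond separates the other from the spine, so swapping them gives a peeling. Let $w$ and $f$ be their dimensions and $Z$ the size before both cuts. The pair costs at least $wZ$ before the swap and $(f+wf/N^2)Z$ after it, and no other term changes. Again the cost drops.

So $\pi$ consists of all the light bonds, followed by a peeling of the comb. The first part costs at least $\Gamma$. The second part has the same sizes as in the comb, so it costs at least $\Theta+7\Delta/4$ by Theorem 6. By (\ref{peel}), $\opt\ge\Gamma+\Theta+7\Delta/4>\Gamma+\Theta+\Delta$. $\blacksquare$

\end{document}
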